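# Dynamical perturbation theory beyond small norms: bounded random entries and real symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical perturbation theory diagonalizes an $N\times N$ matrix $D+\lambda\Delta$, with $D$ diagonal, by iterating a quadratic map. Its published guarantees require $\|\lambda\Delta\|$ to be a fraction of the gaps of $D$. For unit gaps and dense random perturbations this means $\lambda=O(N^{-1/2})$. We show that much larger couplings are allowed. Let the levels of $D$ be real and at least one apart, and let the entries of $\Delta$ be centered and lie in $[-1,1]$. First, if the entries are independent, the iteration finds all eigenvectors with probability tending to one when $\lambda=c/\log\log N$ and $0<c<\pi/4$. Second, for symmetric Wigner matrices of variance $\sigma^2$, it does so when $\lambda=c/(\sigma\sqrt{\log N})$ and $0<c<1/\sqrt2$. For equally spaced levels both constants are exact stability thresholds, provided in the first case that the entries share a law whose support contains $\pm1$. Third, for deterministic real symmetric problems we give an optimal convergence criterion in terms of one gap, one diagonal entry and a relative norm of the perturbation.

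## I. Introduction

Many eigenvalue problems come with a basis in which the matrix is nearly diagonal. The classical way to exploit this is the Rayleigh-Schrödinger (RS) series, which converges for a normal unperturbed matrix when the norm of the perturbation is less than half the gap [1]. Kenmoe, Smerlak and Zadorin [2] replaced the series by the orbit of a quadratic map. Writing $\theta$ for the matrix of inverse gaps, they proved exponential convergence when

$$\|\theta\|\,\|\lambda\Delta\|<3-2\sqrt2. \tag{1}$$

The sequel [3] keeps this condition and proves that the limit has full rank. A single-level version with the same constant appears in [4], where numerical evidence is reported that such conditions are much too restrictive. Related fixed-point constructions are used in [5–8].

Condition (1) has two weaknesses that no better constant can remove. First, it treats a coupling between remote levels as if it joined the two closest ones. Second, it ignores cancellations. Both matter for the test ensemble of [2], in which $D=\mathrm{diag}(1,\dots,N)$ and $\Delta$ has independent entries uniform on $[-1,1]$. There $\|\theta\|\ge1$ and $\|\Delta\|$ is of order $\sqrt N$, so any bound on their product forces $\lambda=O(N^{-1/2})$.

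Eigenvectors themselves are known to resist random noise better than norm bounds suggest [9, 10]. The closest work is that of Zhong [9], who controls the leading eigenvector under Hermitian noise by an auxiliary iteration, with a hypothesis involving all the inverse gaps. These results do not locate the threshold of the scheme of [2].

Here we locate it for centered random entries in $[-1,1]$. For real levels at least one apart, we prove convergence to the full set of eigenvectors, with probability tending to one, at any fixed fraction of the coupling *(i)* $\pi/(4\log\log N)$ for independent entries, and *(ii)* $1/(\sigma\sqrt{2\log N})$ for symmetric Wigner entries of variance $\sigma^2$. For equally spaced levels, stability is lost at any larger fixed multiple of these values; in case *(i)* this requires a common law whose support contains $\pm1$. We also prove *(iii)* a deterministic criterion for real symmetric problems, which in particular allows perturbations with zero diagonal and norm below two thirds of the local gap.

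The proofs borrow two familiar ideas: the elimination of remote levels, as in Löwdin's partitioning method [11], and the rare-region argument of Lifshitz [12].

## II. Results

### A. The iteration and its fixed points

Let $M=D+V$, where $V=\lambda\Delta$ and $D=\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)$ has distinct entries. Set $\theta_n^m=(\epsilon_n-\epsilon_m)^{-1}$ for $m\neq n$, and $\theta_n^n=0$. Norms are Euclidean or spectral, and $\log$ is the natural logarithm.

Fix a level $n$. Write $e=e_n$ for the $n$-th basis vector and $S=\mathrm{diag}(\theta_n^m)_m$. On the chart $U_n=\{z:z^n=1\}$, the map of [2] is

$$F_n(z)=e+S\,(V-E(z))z,\qquad E(z)=e^{\mathsf T}Vz. \tag{2}$$

Its fixed points are exactly the eigenvectors of $M$ in $U_n$, and the corresponding eigenvalue is $\epsilon_n+E(z)$. The scheme computes $z_n^{(k)}=F_n^{\circ k}(e_n)$ for every $n$.

The *multipliers* of a fixed point are the eigenvalues of the Jacobian there. The point is *attracting* if they all have modulus less than one, and *unstable* if one has modulus greater than one. For random problems of size $N\to\infty$ we use two further terms.

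* The scheme **succeeds at rate $q$** if there is a deterministic sequence $\delta_N\to0$ such that the following holds with probability tending to one. Every $F_n$ has an attracting fixed point $z_n$, these points form a basis of eigenvectors, and
$$\|z_n^{(k)}-z_n\|\le\delta_N\,q^k\qquad\text{for all } n \text{ and all } k\ge0.$$
* The scheme **loses stability** if, for each fixed $r>0$, with probability tending to one some $F_n$ has exactly one fixed point within distance $r$ of $e_n$, and that point is unstable.

Under (1), the proof in [2] produces an attracting matrix of eigenvectors within distance $\sqrt2$ of the identity. Loss of stability rules this out, even if $\sqrt2$ is replaced by any other fixed radius.

In Secs. II B–II E the levels are deterministic and real, with

$$\epsilon_{m+1}-\epsilon_m\ge1\qquad(1\le m<N). \tag{3}$$

### B. Perturbations with independent entries

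**Theorem 1.** *Assume (3). Let $\Delta$ have independent centered entries in $[-1,1]$, and let $\lambda=c/\log\log N$ with $c>0$ fixed.*

*(i) If $c<\pi/4$, the scheme succeeds at every rate $q\in(4c/\pi,1)$.*

*(ii) Suppose that $\epsilon_m=m$ and that the entries have a common law, independent of $N$, whose support contains $1$ and $-1$. If $c>\pi/4$, the scheme loses stability.*

Both parts apply to the random ensemble of [2]. For that ensemble the left side of (1) is of order $\sqrt N/\log\log N$ throughout the range of part (i).

### C. Symmetric random perturbations

For $\gamma\ge0$ put $\chi(\gamma)=\frac12\big(\gamma+\sqrt{\gamma^2+4\gamma}\big)$. This function is increasing, and $\chi(1/2)=1$.

**Theorem 2.** *Assume (3). Let $\Delta$ be symmetric, with independent centered entries in $[-1,1]$ on and above the diagonal. Suppose the off-diagonal entries have a fixed variance $\sigma^2>0$, and let $\lambda=c/(\sigma\sqrt{\log N})$ with $c>0$ fixed.*

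*(i) If $c<1/\sqrt2$, the scheme succeeds at every rate $q\in(\chi(c^2),1)$.*

*(ii) If $\epsilon_m=m$ and $c>1/\sqrt2$, the scheme loses stability. This happens at the level $n=1$.*

Symmetry therefore lowers the threshold. As the proofs show, it makes the second-order shifts from remote levels add up at the edge of the spectrum. With independent entries these shifts cancel, and the threshold is set by rare windows of levels in which the signs of $\Delta$ line up.

### D. Reduction to nearby levels

We treat the two ensembles together. Put

$$\ell=\log N,\qquad s=\lceil\log_2\ell\rceil,\qquad L=2^{5s}\ge\ell^5 .$$

In both cases $\lambda s=O(1)$, so $\lambda\sqrt s=o(1)$. All bounds written $O(\cdot)$ or $o(\cdot)$ are deterministic and uniform in $n$ and $D$.

For the level $n$, define

$$T=\mathrm{diag}\big(\max(1,|m-n|)\big)_m,\qquad J=ST,\qquad W=T^{-1/2}VT^{-1/2}.$$

By (3), $\|J\|\le1$. Call an index $m$ *near* if $|m-n|<L$ and *far* otherwise. Subscripts 1 and 2 on $W$ denote its near and far blocks, and diagonal matrices keep their names when restricted to a block. Set

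$$\omega=0\quad\text{in Theorem 1},\qquad \omega=\lambda^2\sigma^2\sum_{m\ \mathrm{far}}\theta_n^m\quad\text{in Theorem 2}.$$

The positive and negative parts of this sum are each at most $\log N$. Hence $|\omega|\le c^2$.

**Lemma 1.** *With probability tending to one, the following bounds hold for all $n$, both for $\Delta$ and for $\Delta^{\mathsf T}$:*

$$\|W_{11}\|\le\tfrac4\pi\lambda\log\ell+o(1),\qquad \|W_{11}e\|+\|W_{11}^{\mathsf T}e\|=o(1), \tag{4}$$

$$\|W_{12}\|+\|W_{21}\|=O(\ell^{1/2}),\qquad \|W_{22}\|=O(\ell^{-2}), \tag{5}$$

$$\|W_{12}JW_{21}-\omega T^{-1}\|=o(1). \tag{6}$$

The proof is in SI 1. From now on we work on this event.

The blocks $W_{12}$ and $W_{21}$ are not small, but (6) controls a round trip through the far levels. To use this, we keep the feedback from the far levels as an additional variable. Split $T^{1/2}z=(e+p,\ \ell f)$ into near and far parts, with $p\perp e$, and set

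$$w=\ell JW_{12}f,\qquad v=\ell\,e^{\mathsf T}W_{12}f-\omega. \tag{7}$$

Then $E=\omega+v+e^{\mathsf T}W_{11}(e+p)$, and one step of (2) reads

$$\begin{aligned}
p^+&=JW_{11}(e+p)+w-ESp, & w^+&=\ell JW_{12}f^+,\\
f^+&=\ell^{-1}JW_{21}(e+p)+(JW_{22}-ES)f, & v^+&=\ell\,e^{\mathsf T}W_{12}f^+-\omega .
\end{aligned} \tag{8}$$

Regard (8) as a map $\Phi$ of independent variables $\zeta=(p,w,v,f)$, with $p,w\perp e$. It takes values in the affine subspace (7), on which it is conjugate to $F_n$. So $\Phi$ and $F_n$ have the same fixed points and the same nonzero multipliers. Since $\ell L^{-1/2}\le1$, we also have

$$\|z-\tilde z\|\le\|(p,f)-(\tilde p,\tilde f)\|. \tag{9}$$

On the far block $\|S\|\le1/L$. Moreover,

$$\ell W_{12}f^+=W_{12}JW_{21}(e+p)+\ell W_{12}(JW_{22}-ES)f,$$

where $\ell\|W_{12}\|(\|W_{22}\|+1/L)=O(\ell^{-1/2})$. Let $G$ be the restriction of $JW_{11}$ to near vectors orthogonal to $e$. By Lemma 1, $\Phi$ differs from the map

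$$p^+=(G-\omega S)p+w-vSp,\qquad w^+=\omega Sp,\qquad v^+=0,\qquad f^+=0$$

by a quadratic map whose constant, linear and bilinear parts all have norm $o(1)$. We can therefore write $\Phi=\mathcal L+\Psi$ with

$$\mathcal L=\begin{pmatrix}G-\omega S&I\\ \omega S&0\end{pmatrix}\oplus0,$$

$$\|\mathcal L\|=O(1),\qquad \Psi(0)=o(1),\qquad \|\partial\Psi(\zeta)\|\le o(1)+O(\|\zeta\|). \tag{10}$$

The initial vector $z=e$ corresponds to $\zeta=(0,0,-\omega,0)$, whose first iterate is $o(1)$. Any $o(1)$ part of $\mathcal L$ may be moved into $\Psi$ without affecting (10).

**Lemma 2.** *Let $\Phi=\mathcal L+\Psi$ satisfy (10), and let $N$ be large.*

*(a) Suppose that $\|\mathcal L^k\|\le Cq_0^k$ for all $k\ge0$, where $C$ and $0<q_0<q<1$ are fixed. Then $\Phi$ has an attracting fixed point $\zeta_*=o(1)$, and $\|\Phi^{\circ k}(\zeta)-\zeta_*\|\le o(1)\,q^k$ whenever $\zeta=o(1)$.*

*(b) Suppose that $\|(\mu-\mathcal L)^{-1}\|=O(1)$ at $\mu=1$ and on a fixed circle $|\mu|=r_0>1$, and that $\mathcal L$ has an eigenvalue outside this circle. Then $\Phi$ has an unstable fixed point $\zeta_*=o(1)$, and $1$ is not one of its multipliers.*

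*Proof.* (a) The norm $|\zeta|=\sup_k q_0^{-k}\|\mathcal L^k\zeta\|$ satisfies $\|\zeta\|\le|\zeta|\le C\|\zeta\|$ and $|\mathcal L\zeta|\le q_0|\zeta|$. By (10), $\Phi$ is $q$-Lipschitz in this norm on a ball of small fixed radius about $0$. It maps that ball into itself because $\Phi(0)=o(1)$. Banach's theorem gives the claim.

(b) In the same way, $(1-\mathcal L)^{-1}\Psi$ is a contraction of a small fixed ball. Its fixed point is $o(1)$ and is fixed by $\Phi$. The Jacobian of $\Phi$ there is $\mathcal L+o(1)$. Along the segment from $\mathcal L$ to this Jacobian, the resolvent bound prevents any eigenvalue from reaching $1$ or the circle. ∎

**Proof of Theorem 1(i).** Here $\omega=0$. Choose $q_0\in(4c/\pi,q)$. By (4), $\|G\|\le q_0$ for large $N$. For $k\ge1$ the only nonzero blocks of $\mathcal L^k$ are $G^k$ and $G^{k-1}$, so Lemma 2(a) applies. Together with (9), it gives the required convergence for every $n$. The limiting eigenvalues are $\epsilon_n+o(1)$. They are distinct by (3), so the limits form a basis. ∎

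**Proof of Theorem 2(i).** Now $G=o(1)$ by (4), and we move it into $\Psi$. Apart from a zero block, $\mathcal L$ becomes a direct sum of matrices

$$\begin{pmatrix}-\gamma&1\\ \gamma&0\end{pmatrix},\qquad \gamma=\omega\theta_n^m,\qquad |\gamma|\le c^2, \tag{11}$$

with characteristic polynomial $\mu^2+\gamma\mu-\gamma$. The spectral radius is $\chi(\gamma)$ for $\gamma\ge0$ and $\sqrt{|\gamma|}$ for $-\frac12<\gamma<0$. In both cases it is at most $\chi(c^2)$.

Choose $q_0\in(\chi(c^2),q)$. Cauchy's formula on the circle $|\mu|=q_0$ bounds the $k$-th powers of this compact family of matrices by $Cq_0^k$. We apply Lemma 2(a) from the first iterate onward and use (9). The limiting eigenvalue at level $n$ lies within $c^2+o(1)<\frac12$ of $\epsilon_n$, so the eigenvalues are again distinct. ∎

### E. Loss of stability

Suppose that, at some level $n$, Lemma 2(b) applies both to $M$ and to $M^{\mathsf T}$. We claim that this gives loss of stability.

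By (9) we obtain an unstable fixed point $z=e+o(1)$ of $F_n$, and a left eigenvector $y=e+o(1)$ of $M$. Let $\tilde z$ be any fixed point with $\|\tilde z-e\|\le r$. Both $y^{\mathsf T}z$ and $y^{\mathsf T}\tilde z$ equal $1+o(1)$, so $z$ and $\tilde z$ have the same eigenvalue as $y$. If $\tilde z\ne z$, the line through them consists of fixed points, and $1$ is a multiplier at $z$. Lemma 2(b) excludes this, which proves the claim.

**Proof of Theorem 2(ii).** Take $n=1$. Then $\theta_1^{1+j}=-1/j$ and $\omega=-c^2+o(1)$. After moving $o(1)$ terms into $\Psi$, the blocks (11) have $\gamma=c^2/j$ for $j=1,2,\dots$

Each block has one eigenvalue in $(0,1)$ and one equal to $-\chi(\gamma)$, and its characteristic polynomial equals $1$ at $\mu=1$. Since $c^2>\frac12$, we can choose

$$\max\{1,\chi(c^2/2)\}<r_0<\chi(c^2).$$

The blocks are bounded, and their characteristic polynomials are bounded away from zero at $\mu=1$ and on $|\mu|=r_0$. The block $j=1$ has an eigenvalue outside this circle. So Lemma 2(b) applies to $M=M^{\mathsf T}$. ∎

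For independent entries we need to find an exceptional level. This is done in SI 2, which proves the following.

**Lemma 3.** *Under the assumptions of Theorem 1(ii) there is a fixed $r_0>1$ with the following property. With probability tending to one, at some level $n$ the matrix $G$ has an eigenvalue of modulus greater than $r_0$, and $\|(\mu-G)^{-1}\|=O(1)$ at $\mu=1$ and on $|\mu|=r_0$.*

**Proof of Theorem 1(ii).** Since $\omega=0$, the matrix $\mathcal L$ is block triangular with diagonal blocks $G$ and $0$. It therefore inherits the properties in Lemma 3. For equally spaced levels, $J$ is an orthogonal involution on $e^\perp$, and transposing $M$ replaces $G$ by $JG^{\mathsf T}J$. This preserves eigenvalues and resolvent norms. So Lemma 2(b) applies to both $M$ and $M^{\mathsf T}$. ∎

### F. A deterministic criterion for symmetric matrices

Couplings to remote levels can also be discounted without randomness. We now drop (3), and define the local gap and a weight by

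$$g_n=\min_{m\ne n}|\epsilon_m-\epsilon_n|,\qquad \Gamma=\mathrm{diag}\big(\max(1,|\epsilon_m-\epsilon_n|/g_n)\big)_m .$$

**Theorem 3.** *Let $D$ be real with distinct entries, and let $V$ be real symmetric. Fix $n$, and put $\rho=\|V\Gamma^{-1}\|\le\|V\|$ and $d=|V_{nn}|$.*

*(i) If $q=(3\rho+d)/(2g_n)<1$, then $z_n^{(k)}$ converges to an eigenvector $z_n$, and*
$$\|z_n^{(k)}-z_n\|\le2q^{k+1}\qquad(k\ge0).$$
*If the condition holds for every $n$, the limits form a basis.*

*(ii) The condition is optimal in the following sense. Let $0\le d_0<\rho_0$ with $3\rho_0+d_0=2$, and let $\tau>0$. There is a real symmetric $4\times4$ problem with $g_1=1$, $V_{11}=d_0$ and $\|V\|<\rho_0+\tau$ for which $z_1^{(k)}$ tends to a cycle of period two. If $d_0=0$, the whole diagonal of $V$ can be taken to vanish.*

The proofs are in SI 3 and SI 4. Since $q\le2\|\theta\|\|V\|$, part (i) covers every real symmetric problem that satisfies (1).

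With the Epstein-Nesbet partitioning, in which $V$ has zero diagonal, it is enough that $\|V\|<\frac23g_n$. The RS series admits no such guarantee: in the $2\times2$ example of [2], which belongs to this class, it diverges once $\|V\|>\frac12g_n$.

## III. Discussion

For the bounded random perturbations considered here, the range of the dynamical scheme exceeds the range given by (1) by a factor $N^{1/2-o(1)}$ when the levels are equally spaced. The two thresholds depend on different features of the noise. The symmetric threshold is set by the variance. The threshold for independent entries is set by the endpoints of the support, so the boundedness assumption matters to the statement as well as to the proof.

Theorems 1 and 2 are asymptotic. The error terms behind Theorem 1 are of relative size $(\log\log N)^{-1/2}$, so the constant $\pi/4$ is not a numerical prediction for matrices of practical size. Above the thresholds we have proved that the relevant fixed point is unstable, but we have not determined where the orbit goes. It also remains open whether Theorem 3 extends to complex Hermitian matrices, since the invariant set in its proof requires $E(z)$ to be real.

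## Supplementary Material

### 1. Norm estimates

We prove Lemma 1 for $\Delta$. The matrix $\Delta^{\mathsf T}$ satisfies the same hypotheses.

**Blocks.** Divide the indices into the $O(\ell)$ shells

$$I_a=\{m:2^a\le T_{mm}<2^{a+1}\},\qquad a\ge0.$$

The near indices are those in the shells with $a<5s$. We have $|I_a|\le3\cdot2^a$ and

$$h_a:=\sum_{m\in I_a}T_{mm}^{-1}\le2\log2+O(2^{-a}).$$

If the shell is not cut off by the ends of $\{1,\dots,N\}$, then $h_a=2\log2+O(2^{-a})$.

Let $\beta_{ab}$ be the norm of the $I_a\times I_b$ block of $T^{-1/2}\Delta T^{-1/2}$. The Frobenius norm gives

$$\beta_{ab}\le\sqrt{h_ah_b}\le2\log2+O(2^{-a}+2^{-b}). \tag{S1}$$

We also use the following standard bound [13, Theorem 4.4.5]. A $k\times k'$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt k+\sqrt{k'}+t)$, except with probability $2e^{-t^2}$, where $C$ is an absolute constant. In the symmetric case we apply it separately to the entries on or above the diagonal and to those below. With a new constant $C$, this gives

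$$\beta_{ab}\le C\big(2^{-a/2}+2^{-b/2}+t\,2^{-(a+b)/2}\big)\quad\text{except with probability }4e^{-t^2}. \tag{S2}$$

Take $t=\sqrt{2\ell}=O(2^{s/2})$. There are $O(N\ell^2)$ triples $(n,a,b)$, so with probability tending to one (S2) holds for all of them. Recall that the norm of a block matrix is at most the norm of the matrix of its block norms.

**The near block.** Use (S1) when $a+b<s$ and (S2) otherwise:

$$\beta_{ab}\le(2\log2)\,\mathbf 1_{a+b<s}+O\big(2^{-a/2}+2^{-b/2}+2^{-|a+b-s|/2}\big).$$

For $a,b<5s$, the first two error matrices have Frobenius norm $O(\sqrt s)$. The third has bounded row and column sums, hence bounded norm.

It remains to treat $H_s=(\mathbf 1_{a+b<s})_{0\le a,b<s}$. For $\phi_j=(2j-1)\pi/(2s+1)$ we have

$$\sum_{b=0}^{s-a-1}\cos\big((b+\tfrac12)\phi_j\big)=\frac{\sin((s-a)\phi_j)}{2\sin(\phi_j/2)}=\frac{(-1)^{j-1}}{2\sin(\phi_j/2)}\cos\big((a+\tfrac12)\phi_j\big).$$

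The eigenvalues of the symmetric matrix $H_s$ are therefore

$$\frac{(-1)^{j-1}}{2\sin(\phi_j/2)},\qquad j=1,\dots,s. \tag{S3}$$

The largest is $2s/\pi+O(1)$, and the others have modulus at most $2s/(3\pi)+O(1)$. Since $s\log2=\log\ell+O(1)$, we obtain

$$\|W_{11}\|\le\tfrac4\pi\lambda\log\ell+O(\lambda\sqrt s).$$

The $n$-th row and column of $W_{11}$ have norm at most $\lambda(\sum_{a<5s}h_a)^{1/2}=O(\lambda\sqrt s)$. This proves (4).

**The other blocks.** If $\max(a,b)\ge5s$, then (S2) gives $\beta_{ab}=O(2^{-\min(a,b)/2})$. The sum of the $\beta_{ab}^2$ is $O(\ell)$ over pairs with one near and one far shell. It is $O(\ell/L)=O(\ell^{-4})$ over pairs of far shells. Since $\lambda=O(1)$, this proves (5).

**The round trip.** For near indices $i,j$,

$$(W_{12}JW_{21})_{ij}=\lambda^2(T_{ii}T_{jj})^{-1/2}\sum_{m\ \mathrm{far}}\Delta_{im}\theta_n^m\Delta_{mj}.$$

The summands are independent and bounded in modulus by $|\theta_n^m|$. Their means are $0$ in Theorem 1 and $\sigma^2\theta_n^m\delta_{ij}$ in Theorem 2. Hence the mean of the matrix is $\omega T^{-1}$.

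We have $\sum_{m\ \mathrm{far}}(\theta_n^m)^2\le4/L$. By Hoeffding's inequality, the sum deviates from its mean by more than $1/\ell$ with probability at most $2e^{-\ell^3/8}$. A union bound over at most $N^3$ triples $(n,i,j)$ shows that, with probability tending to one, no such deviation occurs. The Frobenius norm of $W_{12}JW_{21}-\omega T^{-1}$ is then $O(\lambda^2s/\ell)$, which proves (6). ∎

### 2. Rare windows

We prove Lemma 3. Here $J_{ii}=\operatorname{sgn}(n-i)$. Since $c>\pi/4$, we can fix $\vartheta\in(0,1)$ with

$$\mu_0:=4c\vartheta/\pi\in(1,2).$$

Put $r_0=(1+\mu_0)/2$ and $s'=\lfloor\vartheta s\rfloor$. Let $\delta>0$ be a small constant, to be chosen in terms of $\mu_0$ only.

Consider the levels $n=2L,4L,\dots$ up to $N-2L$. There are $N^{1-o(1)}$ of them. Their near windows are disjoint and are not cut off. Call such a level *aligned* if both of the following hold.

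1. $J_{ii}\Delta_{ij}\ge1-\delta$ whenever $i\in I_a$, $j\in I_b$, $a+b<s'$ and $i,j\ne n$.
2. Every near block with $a+b\ge s'$ satisfies the bound in (S2) with $t^2=2(2^a+2^b)$. For these blocks, $\beta_{ab}=O(2^{-a/2}+2^{-b/2})$.

The first condition involves $O(s2^{s'})=o(\log N)$ entries. Each entry meets its constraint with probability bounded below, because $\pm1$ lie in the support. So the first condition has probability $N^{-o(1)}$.

The second condition involves different entries. It fails with probability at most $4\big(\sum_{a\ge0}e^{-2^{a+1}}\big)^2<\frac12$. Each level is therefore aligned with probability $N^{-o(1)}$, independently of the others. It follows that an aligned level exists with probability tending to one.

At an aligned level, let $G_0$ have entries $\lambda(T_{ii}T_{jj})^{-1/2}$ on the pairs $(i,j)$ of the first condition, and zero elsewhere. On those pairs $|(G-G_0)_{ij}|\le\delta(G_0)_{ij}$. Together with the second condition, this gives

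$$\|G-G_0\|\le\delta\|G_0\|+O(\lambda\sqrt s). \tag{S4}$$

The matrix $G_0$ is symmetric. Its range lies in the span of the orthonormal vectors proportional to $T^{-1/2}\mathbf 1_{I_a\setminus\{n\}}$ with $a<s'$. In that basis its entries are

$$\lambda\big(2\log2+O(2^{-a}+2^{-b})\big)\mathbf 1_{a+b<s'}.$$

This matrix differs from $(2\log2)\lambda H_{s'}$ by $O(\lambda\sqrt s)$ in norm. By (S3), $G_0$ has one eigenvalue $\mu_0+o(1)$, and all the others have modulus at most $\mu_0/3+o(1)$.

The spectrum of $G_0$ thus stays a fixed distance from the point $1$ and from the circle $|\mu|=r_0$. Choose $\delta$ so that, for large $N$, the right side of (S4) is less than half this distance. Then the resolvent stays bounded at $1$ and on the circle along the whole segment from $G_0$ to $G$. In particular, $G$ also has an eigenvalue outside the circle. ∎

### 3. Convergence for real symmetric matrices

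We prove Theorem 3(i). All vectors are real, and we may assume $V\neq0$.

Multiplying $D$ and $V$ by the same positive number leaves $F_n$ unchanged. We may therefore normalize $3\rho+d=2$, so that $g_n=1/q$. Since $d\le\rho$, we have $\frac12\le\rho\le\frac23$. Put $\alpha=1-\rho$, so that $\rho+d=2\alpha$, and put $K=\epsilon_nI-D$. Then

$$KF_n(z)=(V-E(z))z,\qquad \|h\|\le\|\Gamma h\|=q\|Kh\|\quad\text{for }h\perp e.$$

The symmetric matrix $\Gamma^{-1/2}V\Gamma^{-1/2}$ is similar to $V\Gamma^{-1}$, so its norm is at most $\rho$. Hence $\rho\Gamma\pm V$ are positive semidefinite. Define

$$\kappa(E)=\rho+E^2/\alpha,\qquad \eta(z)=1-2\alpha\|\Gamma(z-e)\|^2 .$$

**An invariant set.** We claim that, if $\eta(z)\ge0$ and $E=E(z)$, then

$$1-2\alpha\|(V-E)z\|^2\ge\kappa(E)\,\eta(z). \tag{S5}$$

Changing the sign of $V$ does not affect (S5), so we may assume $E\ge0$. Put $\nu=\rho+E$. The Cauchy-Schwarz inequality for the form $\rho\Gamma+V$ gives

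$$\nu^2=\langle e,(\rho\Gamma+V)z\rangle^2\le2\alpha\,\langle z,(\rho\Gamma+V)z\rangle .$$

Using $\|Vz\|\le\rho\|\Gamma z\|$ and $\Gamma\succeq I$, we find

$$\|(V-E)z\|^2\le\nu^2\|\Gamma z\|^2-2E\langle z,(\rho\Gamma+V)z\rangle\le\nu^2\big(\|\Gamma z\|^2-E/\alpha\big).$$

Now $\|\Gamma z\|^2=1+(1-\eta)/(2\alpha)$ and $\alpha-E=1-\nu$. The left side of (S5) is therefore at least

$$\nu^2\eta+(1-\nu)^2(1+2\nu).$$

On the other hand, $\kappa(E)=\nu^2+(\rho/\alpha)(1-\nu)^2$. Since $0\le\eta\le1$ and $\rho/\alpha\le2\le1+2\nu$, the claim follows.

Because $\eta(F_n(z))=1-2\alpha q^2\|(V-E)z\|^2$, (S5) implies

$$\eta(F_n(z))\ge\max\{\kappa(E)\eta(z),\ 1-q^2\}. \tag{S6}$$

So $F_n$ maps the ellipsoid $\{\eta\ge0\}$ into itself, and Brouwer's theorem gives a fixed point $z_*$ there. Write $E_*=E(z_*)$. From (S5), (S6) and $\alpha\ge\frac13$ we obtain

$$\kappa(E_*)\le1,\qquad \|Kz_*\|^2\le\tfrac32,\qquad \|z_*\|^2\le\tfrac52. \tag{S7}$$

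**One step of the error.** Let $Q$ be the orthogonal projection onto the line through $z_*$, and let $P=I-Q$. Write $h=z-z_*$ and $h^+=F_n(z)-z_*$. Then

$$Kh^+=(V-E)h-(E-E_*)z_*,$$

so $PKh^+=PVh-E\,Ph$. The symmetric matrix $K-V+E_*$ annihilates $z_*$, so $QKh=QVh-E_*Qh$.

For any vectors $x,y$, the Cauchy-Schwarz inequality gives

$$\|x-Ey\|^2\le\kappa(E)\big(\|x\|^2/\rho+\alpha\|y\|^2\big).$$

Apply this to both identities, use $\kappa(E_*)\le1$, and add:

$$\frac{\|PKh^+\|^2}{\kappa(E)}+\|QKh\|^2\le\frac{\|Vh\|^2}{\rho}+\alpha\|h\|^2\le\|\Gamma h\|^2=q^2\|Kh\|^2 .$$

Since $q<1$, it follows that

$$\|PKh^+\|^2\le q^2\kappa(E)\,\|PKh\|^2. \tag{S8}$$

**Conclusion.** A single factor $\kappa(E)$ may exceed one. However, $\eta(e)=1$ and $\eta\le1$, so (S6) gives

$$\prod_{j<k}\kappa\big(E(z_n^{(j)})\big)\le1 .$$

With $h_k=z_n^{(k)}-z_*$, inequality (S8) then yields $\|PKh_k\|\le q^k\|Kz_*\|$.

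For $x\perp e$ we have $\langle z_*,x\rangle^2\le(\|z_*\|^2-1)\|x\|^2$, and hence $\|x\|\le\|z_*\|\,\|Px\|$. Taking $x=Kh_k$ and using (S7),

$$\|h_k\|\le q\|Kh_k\|\le\tfrac{\sqrt{15}}2\,q^{k+1}\le2q^{k+1}.$$

Finally, $\kappa(E_*)\le1$ means $|E_*|\le\alpha\le\frac12<g_n/2$. The eigenvalues obtained at different levels are therefore distinct, and the limits form a basis when the hypothesis holds for all $n$. ∎

### 4. An example with period two

We prove Theorem 3(ii). Take $\rho$ slightly larger than $\rho_0$, put $b=\sqrt{\rho^2-d_0^2}$, and set

$$D_0=\mathrm{diag}(0,-1,-1,-1),\qquad V_0=\begin{pmatrix}d_0&b\\ b&-d_0\end{pmatrix}\oplus\begin{pmatrix}0&\rho\\ \rho&0\end{pmatrix}.$$

Then $\|V_0\|=\rho$. The eigenvalues of $M_0=D_0+V_0$ are

$$(\varepsilon_1,\dots,\varepsilon_4)=(t,\,-1-t,\,-1-\rho,\,-1+\rho),\qquad t>0,\quad t^2+t=\rho^2+d_0 .$$

At $\rho=\rho_0$ we have $t=1-\rho_0$, and $\frac12<\rho_0\le\frac23$. So for our choice of $\rho$ we have $t<\frac12$ and $0<\rho-t<1$, while $\mu:=\rho+t$ is slightly larger than one.

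**A small rotation.** Let $e=e_1$. Choose orthonormal eigenvectors $\psi_j$ of $M_0$ with $\langle e,\psi_j\rangle\ge0$, and put $u_j^0=\langle e,\psi_j\rangle^2$. Then $u_1^0,u_2^0>0$ and $u_3^0=u_4^0=0$.

Choose $u$ near $u^0$ with positive entries, $\sum u_j=1$ and $\sum\varepsilon_ju_j=d_0$. Choose an orthogonal matrix $O$ near $I$ with $\langle e,O\psi_j\rangle=\sqrt{u_j}$. Set $M=OM_0O^{\mathsf T}$ and $V=M-D_0$. Then $V_{11}=d_0$, and $\|V\|$ is as close to $\rho$ as we wish.

For this problem $F_1(z)=(I+M-E)z$. Use the coordinates $y_j=\sqrt{u_j}\langle O\psi_j,z\rangle$, which sum to one. The map becomes

$$y_j^+=(1+\varepsilon_j-E)\,y_j,\qquad E=\sum_j\varepsilon_jy_j .$$

It does not depend on $u$, and the initial point is $y=u$.

**The cycle.** The fixed point $y^*=(1,0,0,0)$ has multipliers $-2t$, $-\mu$ and $\rho-t$. It is a hyperbolic saddle with local stable manifold $\{y_3=0\}$.

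On the invariant line $y_2=y_4=0$, the variable $x=(1+\mu)y_3$ obeys $x^+=x^2-\mu x$. This map has a two-cycle $x_-<0<x_+$, given by the roots of $x^2+(1-\mu)(x+1)$, with multiplier $5-(1+\mu)^2$. For $\mu$ slightly above one, this multiplier lies in $(0,1)$ and the cycle is close to $y^*$. The cycle therefore attracts in the transverse directions as well.

On $[x_-,x_+]$ the second iterate is increasing. Its only fixed points there are $x_\pm$ and the repelling point $0$, so the cycle attracts every nonzero point of the interval. The basin of the cycle is open. By the Grobman-Hartman theorem, it therefore contains every point near $y^*$ with $y_3\ne0$.

**The orbit.** Along the orbit of $u^0$ we have $y_3=y_4=0$ and $E^+=t^2+t-E^2$, starting from $E=d_0$. This is a decreasing self-map of $[0,t^2+t]$, and it has no two-cycle because $t^2+t<\frac34$. Hence the orbit of $u^0$ tends to $y^*$.

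Along that orbit, the factor $-\rho-E$ multiplying $y_3$ never vanishes. So for $u$ close enough to $u^0$, the orbit of $u$ comes near $y^*$ with $y_3\neq0$, and it then tends to the cycle.

**Final adjustments.** If $d_0=0$, the lower $3\times3$ block of $V$ has trace zero. A rotation of $e^\perp$ then makes its diagonal vanish. This rotation fixes $e$ and commutes with $D_0$, so it only conjugates the dynamics.

Finally, convergence to an attracting cycle persists under small changes of the map. We may therefore replace $D_0$ by $\mathrm{diag}(0,-1,-1-\delta,-1-2\delta)$ with $\delta>0$ small. The levels are then distinct, and $g_1=1$. ∎
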